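# Estimating individual treatment effect with a learned balanced representation: minimax bounds and algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced representations are widely used to predict individual treatment effect (ITE) from observational data. Shalit, Johansson and Sontag justified them by bounding the ITE error by a factual error plus a distance between the treated and control distributions. We determine how far such a guarantee can be improved when the outcomes are Lipschitz in a $k$-dimensional representation and the effect is parametric. If the representation is given and perfectly balanced, the minimax squared error is of order $1/n$. If it is one of two candidates, **both perfectly balanced**, the minimax error is of order $n^{-8/(3k+4)}$ for every $k\ge5$. An algorithm based on paths of four matched units attains this rate with no assumption on balance. Thus one bit of uncertainty about the representation removes the entire benefit of balance to the minimax rate. We also determine the exponent for $k\le4$.

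## 1. Introduction

A hospital studying a drug may find that its treated and untreated patients have the same distribution of laboratory results, and also the same distribution of imaging findings. Suppose one of these two summaries determines a patient's expected outcomes. An analyst who knows which one can treat the records much like a randomized trial. This paper asks what an analyst can do without that knowledge.

We use the potential outcomes framework. A unit has features $x$, a treatment $t\in\{0,1\}$ and potential outcomes $Y_0,Y_1$, of which we observe $y=Y_t$. Write $m_t(x)=\mathbb E[Y_t\mid x]$ and $\tau=m_1-m_0$. The error of an estimate $\hat\tau$ is $\epsilon_{\rm PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2dp$.

For a one-to-one representation $\Phi$, Shalit et al. (2017) proved
$$\epsilon_{\rm PEHE}\le2\Big(\epsilon_F^{t=0}+\epsilon_F^{t=1}+B_\Phi\,{\rm IPM}_{\rm G}\big(p_\Phi^{t=1},p_\Phi^{t=0}\big)-2\sigma_Y^2\Big).\tag{1}$$
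Here $\epsilon_F^{t=0},\epsilon_F^{t=1}$ are the factual losses and $\sigma_Y^2$ is a noise term. The integral probability metric (IPM) compares the treated and control laws of $\Phi(x)$, and $B_\Phi$ scales the per-unit loss into the function family G. Their algorithm searches for a representation that makes the right side small.

With Lipschitz outcomes on a $k$-dimensional representation, the excess factual loss has worst-case order $n^{-2/(k+2)}$ (Stone, 1982), so (1) can certify nothing faster. This rate is unavoidable when $\tau$ is as complex as the outcomes. When $\tau$ is simple, a randomized trial does much better, and one might hope for the same whenever the IPM vanishes.

That hope is justified for a given representation and fails for a learned one. For affine $\tau$ and $k\ge5$, the minimax errors have the following orders.

| | Perfect balance | No balance assumed |
|---|---|---|
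| Representation given | $n^{-1}$ | $n^{-4/(k+2)}$ |
| One of two candidates | $n^{-8/(3k+4)}$ | $n^{-8/(3k+4)}$ |

The second row is our main contribution. It shows that knowing the right representation, however imbalanced, is better than choosing between two perfectly balanced ones. The lower bound holds with propensities arbitrarily close to $1/2$. It is specific to individual effects: under perfect balance, a difference of means still estimates the average effect with squared error $O(1/n)$.

## 2. Related work

Johansson et al. (2022) extend (1) to weighted and finite-sample bounds. Zhang et al. (2020) and Melnychuk et al. (2024) describe information lost by enforcing balance. Closest in motivation, Melnychuk et al. (2026) argue that a balancing constraint cannot generally replace Neyman orthogonality. These works analyze particular learning procedures. Our lower bound covers every estimator, in populations where a representation achieves exact balance without losing information about the expected outcomes.

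Minimax rates with a known adjustment space are studied by Robins et al. (2009), Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026). The two entries in the first row above are known in substance, and our Theorem 1 uses standard arguments from this literature. Gu et al. (2026) and Hu and Simchi-Levi (2026) treat constant effects with black-box nuisance classes. Ghosh and Rothenhäusler (2025) assume that one of several adjustment sets is valid, and reweight the target population to obtain identification. In our setting the effect is already identified. We know of no earlier minimax rate for choosing among balanced representations.

Several of our tools come from earlier work. Comparing one model's residuals with a rival's predictions goes back to Davidson and MacKinnon (1981), and Lavergne and Vuong (1996) study non-nested nonparametric regressions. Canonne et al. (2018) use four-point statistics and moment matching to test conditional independence. We use median-of-means tournaments, as in Lugosi and Mendelson (2020), and designs that vanish between cells, as in Kennedy et al. (2024). Reweighting the prior in a Poisson experiment so that the likelihood factors over connected components follows Aronow and Lopatto (2026). The main new ingredients are the construction in Lemma 1 and the path statistic (2).

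## 3. Estimating ITE: Minimax bounds

### 3.1 Problem setup

Let $\mathcal F$ be a finite family of representations $\Phi:\mathcal X\to[0,1]^k$. Let $\mathcal T$ be a finite-dimensional linear space of bounded functions on $\mathcal X$. Fix $\eta\in(0,1/2)$, $\kappa>1$ and $\Gamma\ge1$. We write $\|g\|$ for the $L^2(p)$ norm. Conditions on $m_t$ and $\tau$ are imposed at every $x\in\mathcal X$.

**Assumption 1.** The population satisfies:

1. $(Y_0,Y_1)$ is independent of $t$ given $x$, and $\eta\le p(t=1\mid x)\le1-\eta$.
2. $Y_t$ and $m_t$ take values in $[-1,1]$.
3. For each $\Phi\in\mathcal F$, the variable $\Phi(x)$ has a density bounded by $\kappa$.
4. $\tau\in\mathcal T$, and $\|g\|_\infty^2\le\Gamma\|g\|^2$ for all $g\in\mathcal T$.

The last inequality rules out near-collinear effect modifiers. Neither the propensity nor the density needs to be smooth.

**Definition 1.** A representation $\Phi$ is *sufficient* if $m_t=h_t\circ\Phi$ for 1-Lipschitz functions $h_0,h_1$.

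**Definition 2.** The class $\mathcal P(\delta)$ consists of the populations satisfying Assumption 1 in which some $\Phi\in\mathcal F$ is sufficient and every $\Phi\in\mathcal F$ satisfies ${\rm Wass}(p_\Phi^{t=1},p_\Phi^{t=0})\le\delta$. Here Wass is the 1-Wasserstein distance. The subclass in which a specified $\Phi$ is sufficient is $\mathcal P_\Phi(\delta)$. For $n$ independent observations, put
$$R_n(\mathcal P)=\inf_{\hat\tau}\sup_{p\in\mathcal P}\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau).$$

**Definition 3.** In the *two-block problem*, $x=(a,b)\in[0,1]^k\times[0,1]^k$, the candidates are $\Phi_1(x)=a$ and $\Phi_2(x)=b$, and $\mathcal T$ is the space of affine functions of $x$. We take $\Gamma\ge\Gamma_k$, a constant depending only on $k$ and specified in Appendix A.2.

The constants in our theorems do not depend on $n$ or $\delta$. Rates are stated for sufficiently large $n$.

### 3.2 Bounds

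We begin with the benchmark of a given representation. All proofs are in the appendix.

**Theorem 1.** *In the two-block problem, for every $k\ge1$ and $\delta\in[0,\infty]$,*
$$R_n(\mathcal P_{\Phi_1}(\delta))\asymp n^{-1}+\min\{\delta^2,\ n^{-4/(k+2)}\}.$$

Our main theorem shows that the dependence on $\delta$ disappears when the representation must be chosen.

**Theorem 2.** *In the two-block problem, uniformly over $\delta\in[0,\infty]$:*

1. *If $k\ge5$, then $R_n(\mathcal P(\delta))\asymp n^{-8/(3k+4)}$.*
2. *If $k\in\{3,4\}$, then $c_\varepsilon n^{-2/k-\varepsilon}\le R_n(\mathcal P(\delta))\le Cn^{-2/k}$ for every $\varepsilon>0$.*
3. *If $k\le2$, then $R_n(\mathcal P(\delta))\asymp n^{-1}$.*

Every IPM vanishes on $\mathcal P(0)$. The theorem therefore limits all guarantees with the additive form of (1).

**Corollary 1.** *In the two-block problem with $k\ge5$, suppose an estimator satisfies*
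$$\mathbb E\,\epsilon_{\rm PEHE}\le r_n+B_n\max_{\Phi\in\mathcal F}{\rm IPM}_{\rm G}\big(p_\Phi^{t=1},p_\Phi^{t=0}\big)$$
*throughout $\mathcal P(\infty)$, for some family* G *and finite $B_n$. Then $r_n\ge cn^{-8/(3k+4)}$. This order is attained with $B_n=0$.*

Invertibility does not remove the obstruction. The maps $(a,sb)$ and $(sa,b)$ are one-to-one for every $s>0$, and on $\mathcal P(0)$ their Wasserstein imbalance is at most $s\sqrt k$. The outcomes remain 1-Lipschitz in one of them, however small $s$ is.

To explain the exponent, divide each block into $N=M^k$ cells. Each unit is an edge joining its $a$-cell to its $b$-cell. When $N\gg n$, this graph is a forest of small trees. We construct two scenarios whose effects differ by order $1/M$. In the first, outcomes depend only on $a$. In the second, they depend only on $b$ and $t$. The scenarios agree on trees with at most three edges, and their means agree on much larger trees. There are about $n^4/N^3$ trees with four edges, each carrying information $O(M^{-4})$. The total is bounded when $M\asymp n^{4/(3k+4)}$.

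The required agreement is a finite-dimensional statement.

**Definition 4.** A *pattern* consists of finite sets of left types $\xi$ and right types $\zeta$ with positive probability laws $\mu,\nu$, functions $F(\xi)$ and $G(\zeta)$, and a kernel $q(\xi,\zeta\mid w)\ge0$ continuous in $w\in[-1,1]$.

A *labelled tree* $T$ is a tree in which each edge $e$ joins a left vertex to a right vertex and carries a label $w_e\in[-1,1]$. Under $\mathbb E_T$, the vertex types have probabilities proportional to
$$\prod_{v\ \rm left}\mu(\xi_v)\prod_{v\ \rm right}\nu(\zeta_v)\prod_e q(\xi_e,\zeta_e\mid w_e),$$
where $\xi_e,\zeta_e$ are the types of the endpoints of $e$.

**Lemma 1.** *For every integer $r\ge3$ and $\theta\in(0,1/2)$, there is a pattern with the following properties.*

*(a) The kernel factors as $q=Q(\xi,\zeta)K(\xi,\zeta\mid w)$, with $|K-1|\le\theta$ and $0\le Q\le6^{14}$. The average of $Q$ over either argument lies in $[1-\theta,1+\theta]$. The function $d'(\zeta)=\sum_\xi\mu(\xi)q(\xi,\zeta\mid w)$ does not depend on $w$ and has $\nu$-mean one.*

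*(b) Put $U_e=F(\xi_e)$ and $V_e=G(\zeta_e)+w_e$. For a set $S$ of edges of a labelled tree $T$,*
$$\mathbb E_T\prod_{e\in S}U_e=\mathbb E_T\prod_{e\in S}V_e$$
*if $T$ has at most three edges, or if $|S|=1$ and $T$ has at most $r$ edges.*

## 4. Algorithm for estimating ITE

Lemma 1 suggests looking at four units at a time. Partition $[0,1]^k$ into $N=M^k$ equal cubes, and write $i\sim_\Phi j$ if $\Phi(x_i)$ and $\Phi(x_j)$ lie in the same cube. Put
$$z_i(g)=y_i-t_ig(x_i),\qquad\mathcal T_0=\{g\in\mathcal T:\|g\|_\infty\le2\}.$$
Given disjoint groups of observations, Avg denotes the average over all tuples containing one unit from each group.

Suppose each representation has proposed an effect $\hat g_\Phi$, and write $z_i^\Phi=z_i(\hat g_\Phi)$. The evidence that $\Psi$ supplies against $\Phi$ is
$$S(\Phi,\Psi)=N^3\,{\rm Avg}\ \mathbf 1\{3\sim_\Psi1\sim_\Phi2\sim_\Psi4\}\,(z_1^\Phi-z_2^\Phi)\big[(z_1^\Phi-z_2^\Phi)-(z_1^\Psi-z_3^\Psi)+(z_2^\Psi-z_4^\Psi)\big].\tag{2}$$
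The outcomes $y_1,y_2$ cancel inside the square brackets. The bracket is therefore a prediction of $z_1^\Phi-z_2^\Phi$ made from the $\Psi$-neighbors, and unknown noise variances do not bias the product.

**Algorithm 1: Selection by matched paths.** Let $J=|\mathcal F|\ge2$.

1. Let $B$ be the least odd integer at least $2+\log_2J$. Set $n'=\lfloor n/(8B)\rfloor$ and $M=\lceil (n')^{4/(3k+4)}\rceil$. If $n'=0$, return zero.
2. Split the first half of the sample into two groups. For each $\Phi$, compute
$$\hat g_\Phi\in\arg\min_{g\in\mathcal T_0}\ N\,{\rm Avg}\ \mathbf 1\{1\sim_\Phi2\}\,(z_1(g)-z_2(g))^2.$$
3. Split the second half into $B$ batches, each with four groups of size $n'$. Let $W(\Psi,\Phi)$ be the median over batches of $S(\Psi,\Phi)-S(\Phi,\Psi)$.
4. Choose $\hat\Phi\in\arg\min_\Psi\max_\Phi W(\Psi,\Phi)$ and return $\hat g_{\hat\Phi}$.

**Theorem 3.** *Let $k\ge4$, and let $\mathcal X,\mathcal F,\mathcal T$ be arbitrary as in Section 3.1. Uniformly over $\mathcal P(\infty)$, Algorithm 1 satisfies*
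$$\mathbb E\,\epsilon_{\rm PEHE}\le C\Big(\frac{\log J}{n}\Big)^{8/(3k+4)},$$
*where $C$ depends only on $k,\eta,\kappa,\Gamma$ and $\dim\mathcal T$.*

Thus polynomially many candidates cost only a logarithmic factor more than two.

## 5. Conclusion

For a parametric effect and $k\ge5$, the rate $n^{-2/(k+2)}$ inherent in the factual term of (1) can be improved to $n^{-8/(3k+4)}$. Once the representation is learned, it can be improved no further, even at zero imbalance. This is a worst-case asymptotic statement, and it does not exclude gains from balancing on particular data sets. We leave open the subpolynomial factors for $k=3,4$. Our hard populations have rough propensities and densities that vanish between cells, so the rates under smooth or bounded-below designs also remain open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We first build a pattern that matches the first and third cumulants and leaves a covariance discrepancy independent of the labels. We then cancel that discrepancy.

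**Step 1: A chain that forgets its input.** Let $L=6r+6$. For $1\le j\le L$, set $D_j=2^{L-j}$ and
$$Z_j=R_j\cdot\{-D_j,-D_j+2,\dots,D_j\},$$
with scales $R_j$ chosen below. Let $\ell_{j,z}$, $z\in Z_j$, be the Lagrange basis polynomials of degree $D_j$ on these nodes. Define
$$\rho_j(z\mid\Delta)=\frac1{|Z_j|}\sum_{z'\in Z_j}\ell_{j,z}(\Delta+z').$$
For every polynomial $P$ of degree at most $D_j$, interpolation gives
$$\sum_{z\in Z_j}P(\Delta-z)\rho_j(z\mid\Delta)=\frac1{|Z_j|}\sum_{z'\in Z_j}P(-z').\tag{3}$$
In particular, the weights sum to one.

As $R_j\to\infty$, $|Z_j|\rho_j\to1$ uniformly over bounded sets of $\Delta$. Choose $R_1,R_2,\dots$ successively so that $\rho_j(\cdot\mid\Delta)$ is positive, and as close to uniform as desired, whenever $|\Delta|\le1+\sum_{i<j}R_iD_i$.

Starting from $\Delta_0=w$, draw
$$\sigma_j\sim\rho_j(\cdot\mid\Delta_{j-1}),\qquad\Delta_j=\Delta_{j-1}-\sigma_j.$$
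Call the resulting law $P_w$. Given $\sigma_{\le j}$, the probability of any value of $\sigma_{>j}$ is a fixed polynomial in $\Delta_j$. Its degree is at most $\sum_{i>j}D_i<D_j$. Hence (3) implies:

> $(*)$ For $1\le j<L$, the vector $\sigma_{>j}$ is independent of $\sigma_{<j}$, and its law does not depend on $w$.

Also, $\sigma$ under $P_{-w}$ has the law of $-\sigma$ under $P_w$.

Let $\bar\rho_1$ be uniform, and let $\bar\rho_j$ be the law of $\sigma_j$ for $j\ge2$. These laws are symmetric and nearly uniform. The left type consists of the coordinates with odd index below $L$, and the right type of those with even index below $L$. Let $\mu,\nu$ be the corresponding products of the $\bar\rho_j$. Define
$$K=\prod_{j<L}\frac{\rho_j(\sigma_j\mid\Delta_{j-1})}{\bar\rho_j(\sigma_j)},\qquad F=\sum_{j<L,\ j\ \rm odd}\sigma_j,\qquad G=-\sum_{j<L,\ j\ \rm even}\sigma_j.$$
Large scales ensure $|K-1|\le\theta$. By $(*)$, the even coordinates have law $\nu$ under every $P_w$, so $\sum_\xi\mu(\xi)K(\xi,\zeta\mid w)=1$.

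**Step 2: The chain on a tree.** Use the kernel $K$ on a tree with at most $r$ edges. Given the types, draw $\sigma_L(e)\sim\rho_L(\cdot\mid\Delta_{L-1}(e))$ independently on each edge. By (3), its conditional mean is $\Delta_{L-1}(e)=V_e-U_e$.

*Claim.* Let $0\le i<j\le L$ and $j-i\ge2r+2$. The variables with index at most $i$ are independent of those with index at least $j$, and the law of the latter does not depend on the labels.

To prove this, take $f=\prod_e f_e(\sigma_{\le i}(e))$ and $g=\prod_e g_e(\sigma_{\ge j}(e))$. Root the tree and compute the unnormalized expectation of $fg$ from the leaves upward. We show by induction that a subtree of height $s$ contributes a product $f_vg_v$ of functions of its root's type, where:

- $f_v$ involves only indices at most $i+s$ and does not depend on $g$;
- $g_v$ involves only indices at least $j-s$ and depends on neither $f$ nor the labels.

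The factor passed from $v$ to its parent along $e$ is the sum of $P_{w_e}(\sigma)f_ef_vg_eg_v$ over the type of $v$ and over $\sigma_L$, divided by the reference probability of the parent's type. Choose
$$i'\in\{i+s+1,\,i+s+2\},\qquad j'\in\{j-s-1,\,j-s-2\}$$
with the parity of the coordinates of $v$. Since $s\le r-1$, we have $i'\le j'$.

None of the four functions involves $\sigma_{i'}$ or $\sigma_{j'}$, so sum these out first. By $(*)$, the remaining lower, middle and upper blocks are independent, and only the lower block's law depends on $w_e$. The parent's middle coordinates are independent with their reference laws, so the middle block contributes one. The other two blocks give factors of the required form at height $s+1$. Multiplying over children completes the induction.

At the root, the two sets of coordinates are disjoint, hence independent under the reference law. The unnormalized expectation is therefore $A_w(f)A'(g)$, with $A'$ free of the labels. Normalizing proves the claim.

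For $s\le3$ distinct edges, the joint cumulant of the $V_e$ equals that of the $U_e+\sigma_L(e)$, because their multilinear moments agree. It therefore differs from the joint cumulant of the $U_e$ by a sum of terms
$${\rm cum}\big(\sigma_{j_1}(e_1),\dots,\sigma_{j_s}(e_s)\big)$$
in which some index equals $L$. Two consecutive elements of $\{0,j_1,\dots,j_s\}$ differ by at least $L/3=2r+2$. If variables lie on both sides of this gap, the cumulant vanishes. Otherwise they all lie above it, and the cumulant is independent of the labels. Negating all labels multiplies it by $(-1)^s$, so it vanishes for odd $s$.

Thus means and third cumulants agree, and
$${\rm Cov}_T(U_e,U_{e'})-{\rm Cov}_T(V_e,V_{e'})\tag{4}$$
is independent of the labels. The trees with two or three edges are four stars (centered left or right, with two or three edges) and one three-edge path. Each star contributes one value of (4), and the path contributes three. Call the resulting vector in $\mathbb R^7$ the *discrepancy*.

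**Step 3: Cancelling the discrepancy.** In this step the patterns ignore labels and $V_e=G(\zeta_e)$. Choose $\theta_0>0$ with $(1+\theta_0)^{14}\le1+\theta$. Call a kernel $Q_0$ *admissible* if $0\le Q_0\le3$, its mean is one, and its averages over either argument lie within $\theta_0$ of one.

For a function $h$ of the left type alone or the right type alone, let $h_e$ be its value on the edge $e$. The *profile* of $(Q_0,h)$ lists $\mathbb E_Th_e$ for the four stars and for the three edges of the path. We claim that admissible profiles span $\mathbb R^7$.

First take types in $\{0,1\}$, with $\mu(0)/\mu(1)=u$ and $\nu(0)/\nu(1)=u'$, and set
$$Q_0(\xi,\zeta)=\frac{\mathbf 1\{\xi=\zeta\}}{2\mu(\xi)\nu(\zeta)},\qquad h=\xi.$$
This is admissible for $(u,u')$ near $(1,1)$. On a tree with $i$ left and $j$ right vertices, $\mathbb E_Th_e=\phi(u^{j-1}u'^{\,i-1})$, where $\phi(z)=z/(1+z)$. The five trees give
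$$\phi(u),\quad\phi(u^2),\quad\phi(u'),\quad\phi(u'^2),\quad\phi(uu').$$
These rational functions have distinct irreducible denominators, so they are linearly independent on every open set. The profiles therefore span all vectors whose three path entries are equal.

Next take a uniform left type $\xi\in\{\pm1\}$, a single right type, $Q_0=1+\theta_0\xi$ and $h=\xi$. A left vertex of degree one has mean $\theta_0$. A left vertex of degree two has mean $\theta_1=2\theta_0/(1+\theta_0^2)\ne\theta_0$. The path entries are $(\theta_1,\theta_1,\theta_0)$, and exchanging left and right gives $(\theta_0,\theta_1,\theta_1)$. This proves the spanning claim.

Passing from a profile to the pair sums $\mathbb E_T(h_e+h_{e'})$ is an invertible map of $\mathbb R^7$. We may therefore choose seven admissible pairs $(Q_0,h)$ whose pair-sum vectors $v_1,\dots,v_7$ form a basis.

For each of them, add uniform signs $\chi,\chi'$ to the left and right types, and use the kernel $2\,\mathbf 1\{\chi=\chi'\}Q_0\le6$. Define
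$$(F,G)=\begin{cases}(\chi(1+\beta h),\ \chi')&\text{if $h$ is a left function},\\(\chi,\ \chi'(1-\beta h))&\text{if $h$ is a right function}.\end{cases}$$
On a tree, all signs equal one uniform sign, independent of the other coordinates. Odd cumulants vanish, and the discrepancy is $\beta v_i+O(\beta^2)$.

For small $\beta>0$, the convex hull of the fourteen discrepancies obtained from $\pm\beta$ contains a neighborhood of zero. Multiplying $F$ and $G$ by $\sqrt c$ multiplies a discrepancy by $c\ge0$. We can thus scale the fourteen patterns so that their discrepancies sum to minus the discrepancy of the chain.

**Step 4: Combining the patterns.** Take tuples of types, multiply the kernels of the chain and the fourteen patterns, and add their functions $F$ and their functions $G$. The factors are independent under $\mathbb E_T$, so cumulants add. On trees with at most three edges, all joint cumulants of distinct edges now agree. Means agree on trees with at most $r$ edges. This proves (b). Taking $Q$ to be the product of the fourteen kernels gives (a). ∎

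### A.2 The lower bound under perfect balance

Let $\Gamma_k$ be such that $\|g\|_\infty^2\le\Gamma_k\|g\|^2$ for all affine $g$ and all densities on $[0,1]^{2k}$ bounded by $4\cdot6^{14}$. It exists because $\{|g|\le s\|g\|_\infty\}$ has volume at most $C_ks$ when $g\ne0$.

**Lemma A1.** *In the two-block problem, if $\alpha>1/k$ and $\alpha\ge4/(3k+4)$, then $R_n(\mathcal P(0))\ge cn^{-2\alpha}$.*

*Proof.* Fix $\theta\in(0,1/2)$ with
$$(1-\theta)/2\ge\eta,\qquad(1+\theta)^3(1-\theta)^{-k}\le\min\{\kappa,2\}.$$
Let $M$ be the least even integer at least $n^\alpha$. Put $N=M^k$ and $\lambda=n/N$. Since $\lambda\to0$ polynomially, we can fix $r\ge3$ with $n\lambda^r\to0$. Take the pattern of Lemma 1. Constants below may depend on it.

**Step 1: The populations.** Divide each block into $N$ cubes. The *core* of a cube is the concentric cube of side $(1-\theta)/M$. Let $\Lambda$ be the law under which $a,b,t$ are independent, $a$ and $b$ are uniform on the cores, and $t$ is fair. Define the label
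$$w=(2t-1)(2b_1-1).$$

The left vertices are the $N$ cores in the $a$-block. The right vertices are the $N/2$ pairs of $b$-cores exchanged by $b_1\mapsto1-b_1$. Give the vertices independent types with laws $\mu$ and $\nu$. Denote this assignment by $\omega$, and put $q_\omega(x,t)=q(\xi(a),\zeta(b)\mid w)$.

Let $\hat\mu$ be the empirical law of the left types, and set
$$\hat d(\xi)=\int q(\xi,\zeta(b)\mid w)\,d\Lambda,\qquad d(\xi)=\mathbb E\,\hat d(\xi),\qquad D=\|\hat\mu-\mu\|_\infty\vee\|\hat d-d\|_\infty.$$
Hoeffding's inequality gives
$$\Pr(ND^2>s)\le Ce^{-cs}.\tag{5}$$
In particular, the event $\mathcal E=\{D\le(nN)^{-1/4}\}$ has probability tending to one. On $\mathcal E$, define the density of $(x,t)$ relative to $\Lambda$ by
$$p_\omega=q_\omega\cdot\frac{\mu(\xi(a))}{\hat\mu(\xi(a))}\cdot\frac1{\sum_\xi\mu(\xi)\hat d(\xi)}=q_\omega\,(1+O(D)).$$

Integrating out $a$ leaves $d'(\zeta(b))/\sum_\xi\mu\hat d$. Hence $p_\omega$ is a probability density, and $t$ is independent of $b$. Invariance under $(b_1,t)\mapsto(1-b_1,1-t)$ shows that $t$ is independent of $a$. Both representations are therefore exactly balanced.

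By Lemma 1(a), the propensity lies in $[(1-\theta)/2,(1+\theta)/2]$. For large $n$, the densities of $a$ and $b$ are at most $(1+\theta)^3(1-\theta)^{-k}\le\kappa$, and the density of $x$ is at most $4\cdot6^{14}$.

Let $\gamma=c_0/M$. Take $Y_0,Y_1\in\{\pm1\}$, independent of $t$ given $x$, with the following means:
$$\text{scenario 1: }\ m_t=\gamma F(\xi(a)),\qquad\text{scenario 2: }\ m_t=\gamma\big(G(\zeta(b))+w\big).$$
Distinct cores are at least $\theta/M$ apart. Extend $F\circ\xi$ and $G\circ\zeta$ to the cube, preserving their bounds and Lipschitz constants. For small $c_0$, the means are 1-Lipschitz and bounded by $1/2$. Both scenarios then belong to $\mathcal P(0)$. Their effects are $\tau_1=0$ and $\tau_2=2\gamma(2b_1-1)$.

**Step 2: An experiment that factors.** Observe a Poisson sample with design intensity $2np_\omega\,d\Lambda$, using $q_\omega$ in place of $p_\omega$ outside $\mathcal E$. We make two changes. Each alters the joint law of $\omega$ and the data by $o(1)$ in total variation.

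First, replace $p_\omega$ by $q_\omega$ everywhere. Poisson processes with intensities $f,g$ have Hellinger affinity $\exp(-\frac12\int(\sqrt f-\sqrt g)^2)$. On $\mathcal E$, the integral is at most $CnD^2\le C\sqrt\lambda\to0$.

The likelihood is now a product over observations, multiplied by $e^{-2nZ}$, where
$$Z=\sum_\xi\hat\mu\hat d=\sum_\xi\hat\mu d+\sum_\xi\mu\hat d-1+Z_2,\qquad Z_2=\sum_\xi(\hat\mu-\mu)(\hat d-d).$$
Second, reweight the prior of $\omega$ in proportion to $e^{2nZ_2}$. Since $|2nZ_2|\le C\lambda ND^2$, (5) gives $\mathbb E|e^{2nZ_2}-1|\to0$.

Call the resulting laws $\tilde P_1,\tilde P_2$. Their exponential factor is proportional to
$$\prod_{v\ \rm left}e^{-2\lambda d(\xi_v)}\prod_{v\ \rm right}e^{-4\lambda d'(\zeta_v)}.\tag{6}$$
Regard the observations as labelled edges. The design $(x_i,t_i)_i$ has the same law in both scenarios. Given the design, the types and outcomes of different connected components are independent.

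**Step 3: Comparing the components.** Before the prior is reweighted, the design intensity is at most $Cn\,d\Lambda$. The expected number of subtrees with $j\le r+1$ edges is then at most
$$CN^{j+1}(n/N^2)^j=Cn\lambda^{j-1}.$$
The expected number of cycles of length $j\le r+1$, including double edges, is at most $C\lambda^j$. Thus, with probability tending to one, every component is a tree with at most $r$ edges.

Consider such a component $T$ with $j$ edges, and let $\Theta$ be its part of (6). For a set $S$ of its edges, the conditional means of $\prod_{e\in S}y_e$ in the two scenarios differ by $\gamma^{|S|}\Delta_S$, where
$$\Delta_S=\frac{\mathbb E_T\big[(\prod_SU_e-\prod_SV_e)\,\Theta\big]}{\mathbb E_T\Theta}.$$

Expand $\Theta$ in powers of $\lambda$. The coefficient of $\lambda^s$ is a combination of products of $s$ factors $d(\xi_v)$ or $d'(\zeta_v)$. Each factor is the weight of a new leaf attached at $v$, averaged over its type and label. This coefficient therefore contributes zero whenever Lemma 1(b) applies to $S$ on trees with $j+s$ edges. Taylor's theorem gives
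$$|\Delta_S|\le C\lambda^{r+1-j}\ \text{ if }|S|=1,\qquad|\Delta_S|\le C\lambda^{(4-j)_+}\ \text{ for all }S.$$

A law on $\{\pm1\}^j$ is a linear function of these moments, and every outcome vector has probability at least $4^{-j}$. The component's $\chi^2$ divergence, and hence its Kullback–Leibler divergence, is at most
$$C\big(\gamma^2\lambda^{2(r+1-j)}+\gamma^4\lambda^{2(4-j)_+}\big).$$
Let $\Sigma$ be the sum of these bounds over tree components with at most $r$ edges. Before reweighting,
$$\mathbb E\Sigma\le C(n\lambda^{r}+n\lambda^3\gamma^4)\le o(1)+Cc_0^4,$$
because $n^4\le M^{3k+4}$. Here $C$ does not depend on $c_0$.

Apply Pinsker's inequality conditionally on the design. The bounded variable $\min\{1,\sqrt\Sigma\}$ changes its expectation by $o(1)$ under reweighting. Hence the laws of the data under $\tilde P_1,\tilde P_2$ are within $o(1)+Cc_0^2$ in total variation. Fix $c_0$ so that this is eventually at most $1/2$.

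**Step 4: From testing to ITE error.** The loss depends on the unknown design, so the last step needs care. Take an estimator with worst-case risk $R$ on $\mathcal P(0)$. Apply it to $n$ randomly chosen observations, returning zero if there are fewer. For $H=1,2$, define
$$\mathcal L_H=\int\min\{(\hat\tau-\tau_H)^2,\gamma^2\}\,q_\omega\,d\Lambda.$$
This is $O(\gamma^2)$, and $q_\omega\le2p_\omega$ on $\mathcal E$. Step 2 therefore gives $\tilde{\mathbb E}_H\mathcal L_H\le2R+o(\gamma^2)$.

Let $\mathcal U$ be the set of $(x,t)$ both of whose vertices contain no observation. It is determined by the data, and $\Lambda(\mathcal U^c)\le12\lambda$ when there are at most $4n$ observations. By (6), empty vertices have independent posterior types, with laws within a factor $1+O(\lambda)$ of $\mu$ and $\nu$. On $\mathcal U$, the posterior mean of $q_\omega$ is thus at least $1/2$ in either scenario.

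Pointwise,
$$\sum_{H=1}^2\min\{(\hat\tau-\tau_H)^2,\gamma^2\}\ge\gamma^2w^2,$$
and $\int w^2d\Lambda\to1/3$. The two data laws have common mass at least $1/2$. Integrating over this common part gives
$$\tilde{\mathbb E}_1\mathcal L_1+\tilde{\mathbb E}_2\mathcal L_2\ge(1/12-o(1))\gamma^2.$$
Hence $R\ge c\gamma^2\ge c'n^{-2\alpha}$. ∎

### A.3 Proof of Theorem 3

Let $d_\Phi(x)$ be $N$ times the probability of the $\Phi$-cell containing $x$. Then $d_\Phi\le\kappa$ and $\mathbb E\,d_\Phi^{-1}\le1$. For an independent copy $x'$, put
$$D_{\Phi,\Psi}(x)=N\,\mathbb E_{x'}\big[d_\Phi(x')\mathbf 1\{x'\sim_\Psi x\}\big].$$

**Lemma A2.** *If $\Omega=d_\Phi$ or $\Omega=d_\Phi D_{\Phi,\Psi}$, then $\mathbb E[\Omega g^2]\ge\Gamma^{-3}\|g\|^2$ for all $g\in\mathcal T$.*

*Proof.* Each $\Psi$-cell $A$ satisfies $p(A)^2\le\mathbb E[d_\Phi\mathbf 1_A]\,\mathbb E[d_\Phi^{-1}\mathbf 1_A]$. Therefore
$$\mathbb E\,D_{\Phi,\Psi}^{-1/2}\le N^{-1/2}\sum_A\big(\mathbb E[d_\Phi^{-1}\mathbf 1_A]\big)^{1/2}\le1.$$
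Hölder's inequality gives $\mathbb E\,\Omega^{-1/3}\le1$ in both cases, and then $\mathbb E|g|^{1/2}\le(\mathbb E\,\Omega g^2)^{1/4}$. Combine this with
$$\|g\|^2\le\|g\|_\infty^{3/2}\,\mathbb E|g|^{1/2}\le\Gamma^{3/4}\|g\|^{3/2}\,\mathbb E|g|^{1/2}.\qquad∎$$

**Lemma A3.** *Let $s\le4$. Let $H$ be $N^{s-1}$ times a bounded function of $s$ units, supported on a specified path of $s-1$ matches. For groups of size $n'$,*
$${\rm Var}({\rm Avg}\,H)\le C\big(1/n'+N^{s-1}/(n')^s\big).$$

*Proof.* Fix the units in a nonempty set $A$ of positions. Taken in a suitable order, each remaining unit must fall in a prescribed cell, which has probability at most $\kappa/N$. Thus $\mathbb E[\,|H|\mid A]\le CN^{|A|-1}$ and $\mathbb E|H|\le C$. Expanding the variance according to shared units bounds it by
$$\sum_{A\ne\emptyset}(n')^{-|A|}\,\mathbb E\big(\mathbb E[H\mid A]\big)^2\le C\sum_{j=1}^sN^{j-1}/(n')^j.$$
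The largest term is the first or the last. ∎

For the rest of this subsection, let $\Phi$ be sufficient.

**The proposal of a sufficient representation.** Write $f=g-\tau$. The objective in step 2 of the algorithm, minus its value at $\tau$, is $\hat A(f)-2\hat b(f)$, where
$$\hat A(f)=N\,{\rm Avg}\ \mathbf 1\{1\sim_\Phi2\}\,(t_1f(x_1)-t_2f(x_2))^2$$
and $\hat b$ is linear. The conditional variance of $t_1$ and Lemma A2 give
$$\mathbb E\hat A(f)\ge\eta(1-\eta)\,\mathbb E[d_\Phi f^2]\ge c\|f\|^2.$$
Since $\mathbb E[z_i(\tau)\mid x_i,t_i]=m_0(x_i)$ varies by at most $\sqrt k/M$ within a cell, $|\mathbb E\hat b(f)|\le C\|f\|/M$.

The minimizer $\hat f$ satisfies $\hat A(\hat f)\le2\hat b(\hat f)$ and $\|\hat f\|\le4$. Using the norms of forms on $(\mathcal T,\|\cdot\|)$, we obtain
$$\|\hat f\|\le C\big(\|\hat A-\mathbb E\hat A\|+\|\hat b\|\big).\tag{7}$$
Apply Lemma A3 to the coefficients in an orthonormal basis of $\mathcal T$. This yields
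$$\mathbb E\|\hat g_\Phi-\tau\|_\infty^2\le C\big(M^{-2}+n^{-1}+N/n^2\big).\tag{8}$$

**Comparison with a rival.** Condition on the first half of the sample. Let $u_i$ and $v_i$ be the means of $z_i^\Phi$ and $z_i^\Psi$ given $(x_i,t_i)$. If $i\sim_\Phi j$, then
$$|u_i-u_j|\le\varepsilon:=\sqrt k/M+2\|\hat g_\Phi-\tau\|_\infty.$$
The two factors in (2) involve disjoint outcomes. In its expectation we may therefore replace $z^\Phi,z^\Psi$ by $u,v$.

The square term in $\mathbb ES(\Phi,\Psi)$ is at most $\kappa^3\varepsilon^2$. The square term in $\mathbb ES(\Psi,\Phi)$ is
$$V=N\,\mathbb E\big[\mathbf 1\{1\sim_\Psi2\}\,d_\Phi(x_1)d_\Phi(x_2)(v_1-v_2)^2\big].$$
There are four cross terms in all. After integrating out two units, each is bounded in absolute value by
$$\kappa\varepsilon N\,\mathbb E\big[\mathbf 1\{1\sim_\Psi2\}\,d_\Phi(x_1)|v_1-v_2|\big]\le\kappa\varepsilon\sqrt V\Big(N\,\mathbb E\Big[\mathbf 1\{1\sim_\Psi2\}\frac{d_\Phi(x_1)}{d_\Phi(x_2)}\Big]\Big)^{1/2}\le\kappa^2\varepsilon\sqrt V.$$

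Moreover, $v_1=m_0(x_1)+t_1(\tau-\hat g_\Psi)(x_1)$. Overlap and Lemma A2 give
$$V\ge\eta(1-\eta)\,\mathbb E\big[d_\Phi D_{\Phi,\Psi}(\tau-\hat g_\Psi)^2\big]\ge c\|\hat g_\Psi-\tau\|^2.$$
Combining these estimates,
$$\mathbb E[S(\Psi,\Phi)-S(\Phi,\Psi)]\ge V-4\kappa^2\varepsilon\sqrt V-\kappa^3\varepsilon^2\ge c\|\hat g_\Psi-\tau\|^2-C\varepsilon^2.\tag{9}$$

**Selection.** By Lemma A3, each batch difference has standard deviation at most
$$s_n=C\big((n')^{-1/2}+N^{3/2}(n')^{-2}\big).$$
By Chebyshev's inequality, the median deviates from the mean in (9) by more than $us_n$ with probability at most $(2/u)^B$. Let $\Xi$ be the largest deviation over $\Psi$. For $u\ge4$,
$$\Pr(\Xi>us_n)\le J(2/u)^B\le16/u^2,$$
so $\mathbb E\Xi\le Cs_n$.

The score $W$ is antisymmetric. Hence (9) and the choice of $\hat\Phi$ imply
$$c\|\hat g_{\hat\Phi}-\tau\|^2-C\varepsilon^2-\Xi\le W(\hat\Phi,\Phi)\le\max_\Psi W(\Phi,\Psi)\le C\varepsilon^2+\Xi.$$
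Taking expectations and using (8) bounds the risk by $C(M^{-2}+s_n)$. For $k\ge4$, this is at most $C(n')^{-8/(3k+4)}$. Finally, $n'\asymp n/\log J$ unless $n'=0$, in which case the theorem is trivial. ∎

### A.4 Proofs of Theorems 1 and 2

Every class in these theorems contains randomized trials with uniform features, binary outcomes and constant effects. Comparing the effects $0$ and $c/\sqrt n$ gives the lower bound $c/n$.

**Proof of Theorem 2.** For $k\ge5$, use Theorem 3 and Lemma A1 with $\alpha=4/(3k+4)>1/k$. For $k=3,4$, Lemma A1 applies with every $\alpha>1/k$. It remains to prove the upper bound $C(n^{-2/k}+n^{-1})$.

Take $M=\lfloor(n/(4\Gamma))^{1/k}\rfloor$. Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the $2N$ cell indicators of the two blocks. Minimize $n^{-1}|\Pi z(g)|^2$ over $\mathcal T_0$. In the notation preceding (7),
$$\hat A(f)=n^{-1}|\Pi(tf)|^2,\qquad\hat b(f)=n^{-1}\langle\Pi(tf),z(\tau)\rangle,$$
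where $tf=(t_if(x_i))_i$. Since $\sum_i(1-\Pi_{ii})\le2N\le n/(2\Gamma)$,
$$\mathbb E[\hat A(f)\mid x_1,\dots,x_n]\ge\eta(1-\eta)\Big(\frac1n\sum_if(x_i)^2-\frac12\|f\|^2\Big).$$

Given the features, each coefficient of $\hat A$ in an orthonormal basis has the form $n^{-1}t^\top Ht$ with $\|H\|_{\rm op}\le\Gamma$. Its conditional variance is $O(1/n)$. The entries of the empirical Gram matrix also have variance $O(1/n)$. Thus $\hat A(f)\ge(c-\Xi)\|f\|^2$ for all $f\in\mathcal T$, where $\Xi\ge0$ and $\mathbb E\Xi^2\le C/n$.

Since one block is sufficient, $|\Pi m_0|^2\le nk/M^2$. The outcome noises are conditionally independent and centered, so $\mathbb E\|\hat b\|^2\le C(M^{-2}+1/n)$. The argument for (7) gives the required bound. ∎

**Proof of Theorem 1.** Equation (8) with $M=\lceil n^{2/(k+2)}\rceil$ gives the upper bound $C(n^{-1}+n^{-4/(k+2)})$.

For the bound in $\delta$, note that $\tau$ is affine in $a$. Put $\psi=(1,a)$ and $u=p(t=1)$. Among $g\in\mathcal T_0$ depending only on $a$, minimize the Euclidean norm of
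$${\rm Avg}\ t_1(1-t_2)\big[\psi(a_1)z_1(g)-\psi(a_2)y_2\big].$$
Its expectation is
$$u(1-u)\Big(\mathbb E[\psi(\tau-g)\mid t=1]+\int\psi h_0\,d\big(p_{\Phi_1}^{t=1}-p_{\Phi_1}^{t=0}\big)\Big).$$
The first term has norm at least $c\|\tau-g\|$, as one sees by pairing it with the coefficients of $\tau-g$. The integral is $O(\delta)$ because $\psi h_0$ is Lipschitz. The statistic is affine in finitely many bounded parameters, so its uniform fluctuation has second moment $O(1/n)$. The risk is therefore $O(n^{-1}+\delta^2)$.

For the remaining lower bound, let $\delta>0$. Take $M$ to be the least even integer at least $\max\{n^{2/(k+2)},2\sqrt k/\delta\}$. Use $\theta$ and the cores from Appendix A.2. Pair adjacent $a$-cores, and give the two members of each pair opposite signs $\sigma(a)$, uniformly and independently across pairs. Let $a$ be uniform on the cores, let $b$ be independent and uniform, and set $\mathbb E[2t-1\mid x]=\theta\sigma(a)$.

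Each pair has equal treated and control mass. Hence $a$ has imbalance at most $2\sqrt k/M\le\delta$, while $b$ is exactly balanced. With $\gamma=c_0/M$ and outcomes in $\{\pm1\}$, compare
$$m_t=\gamma\sigma(a)/\theta\qquad\text{with}\qquad m_t=\gamma(2t-1).$$
For small $c_0$, after Lipschitz extension, both belong to $\mathcal P_{\Phi_1}(\delta)$.

Given the design, the pairs are independent. A unit alone in its pair has posterior mean $\theta(2t-1)$ for $\sigma(a)$, so its outcome law is the same in both scenarios. By convexity, a pair with $j\ge2$ units contributes Kullback–Leibler divergence at most $Cj\gamma^2$. The expected number of units in such pairs is at most $2n^2/N$, so the total divergence is at most $Cc_0^2$.

The effects are $0$ and $2\gamma$, and the law of $x$ is fixed. Le Cam's inequality gives risk at least $c\gamma^2\asymp\min\{\delta^2,n^{-4/(k+2)}\}$. ∎
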